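\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\WW}{\mathsf{W}_2}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pstar}{p^\star}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}
\newcommand{\linalg}{\mathsf{LinTilt}}
\newcommand{\mainalg}{\mathsf{ResampleTilt}}

\title{Steering diffusion models with low-rank quadratic rewards:\\ a short proof}
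\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given the scores of a diffusion model for a distribution $p$ of bounded support, one would like to sample from the tilt $\pstar(x)\propto p(x)\exp(x^\top Ax)$. Moitra, Risteski and Rohatgi proved that this takes polynomial time when $A$ is positive semi-definite and of constant rank. They write $\pstar$ as a mixture of linear tilts, discretize the mixture, and estimate its weights by repeatedly running a diffusion sampler.

We give a short proof of their theorem at full strength. The log-weights of the mixture are integrals of monotone functions that the score oracle evaluates, so a Riemann sum approximates them deterministically and from below. One round of importance resampling then selects a component, and Jensen's inequality bounds the error. The proof uses no net, truncation or Monte Carlo estimate of a weight, and the algorithm runs the diffusion sampler once.
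\end{abstract}

\section{Introduction}

A diffusion model trained on a distribution $p$ is often deployed with a reward that was unknown at training time. The goal is then to sample from $p$ reweighted by the exponential of the reward, using the trained model as an oracle. For quadratic rewards, Moitra, Risteski and Rohatgi \cite{MRR26a} showed that the complexity of this task depends on sign and rank. It is NP-hard for negative semi-definite rewards of rank one (with exponentially large entries), and for positive semi-definite rewards of unrestricted rank. Their main algorithmic theorem gives an efficient sampler for
\begin{equation}\label{eq:target}
\pstar(\dd x)\propto e^{\norm{Lx}^2/2}\,p(\dd x),\qquad L\in\RR^{r\times d},
\end{equation}
when $r$ is constant.

Their starting point is that $\pstar$ is a mixture, indexed by $z\in\RR^r$, of the linear tilts of $p$ by $L^\top z$, and that each linear tilt is easy to sample. Both facts take a few lines. Nearly all of the work goes into drawing the index $z$, whose density involves the unknown normalizing constant $\EE_{x\sim p}\,e^{\ip{z}{Lx}}$. Can that step be made as short as the other two?

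\subsection{Contributions}

We show that it can. Theorem~\ref{thm:main} has the hypotheses and the Wasserstein guarantee of \cite[Theorem~5.2]{MRR26a}. If $C$ and $D$ bound $\norm{x}$ and $\norm{Lx}$ on the support of $p$, our running time is $\poly(d,C,D^r,r^r,\epsilon^{-1})$, which is within their bound of $\poly(d,C,\norm{L},D^r,r^r,\epsilon^{-r})$. We keep their mixture representation and linear-tilt sampler, reproving both, and replace the rest by two observations.

\paragraph{The normalizing constants need no sampling (Section~\ref{sec:riemann}).}
One score query gives the gradient of the log-normalizer of a slightly damped copy of $p$. The log-normalizer is convex, so a left Riemann sum along a segment approximates it from below. The mixture weights are therefore available as a deterministic function of $z$. There are no failure events to condition on, and the error of the diffusion sampler never enters the weights.

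\paragraph{The mixture needs no grid (Section~\ref{sec:resample}).}
The index $z$ is a standard Gaussian plus a vector of length at most $D$. Whatever $p$ is, its density is thus at most an explicit multiple of one wider Gaussian. We draw candidates from that Gaussian and keep one in proportion to its weight. Because our weights err in only one direction, a single pointwise lower bound on the density of the chosen candidate controls both the resampling error and the error in the weights.

\medskip
The only result we import is that a diffusion model can sample its own, untilted distribution (Theorem~\ref{thm:base}). The earlier proofs import it too. For readers who want the whole argument from first principles, Appendix~\ref{app:base} proves it.

\subsection{Related work}

We know of two earlier proofs that \eqref{eq:target} can be sampled efficiently. The original one estimates each normalizer by a telescoping product of Monte Carlo averages over approximate samples \cite[Lemma~5.6]{MRR26a}. It truncates the mixture to a ball and discretizes it on a lattice \cite[Lemmas~C.1--C.3]{MRR26a}, and then takes a union bound over the lattice. None of these steps is needed here.

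The second proof, by the same authors \cite{MRR26b}, covers all convex Lipschitz functions of $Lx$, which we do not. It already achieves a dependence on $\epsilon$ that is polynomial uniformly in $r$, with $C\norm{L}$ in the role of $D$. It builds a log-sum-exp envelope of the reward on a net, calls the same Monte Carlo estimator at each net point, and corrects the envelope by rejection sampling in $\RR^d$. The Wasserstein error of the proposals must then be carried through the rejection step. In our algorithm all selection happens in $\RR^r$, before any approximate sample is drawn.

Each of our tools is known, and the contribution is the way they combine. The Hubbard--Stratonovich transform \cite{Hub59} was applied to low-rank Ising models by Koehler, Lee and Risteski \cite{KLR22}, and to this problem in \cite{MRR26a}. The linear-tilt sampler is from \cite{MRR26a}; see also \cite{McD26}. Lemma~\ref{lem:tweedie} is Tweedie's formula \cite{Efr11}. Computing a log-normalizer by integrating its derivative is thermodynamic integration \cite{GM98}. Sampling importance resampling is due to Rubin \cite{Rub87}. The use of Jensen's inequality in Lemma~\ref{lem:sir} is standard for its iterated version \cite{ALV18}, and appears for a single round in \cite[Appendix~F]{ZWCL26}. We adapt it to underestimated weights.

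\section{Preliminaries and notation}\label{sec:prelim}

\paragraph{Notation.}
Norms are Euclidean (operator norms for matrices). We write $\WW$ for the Wasserstein-$2$ distance and $\TV$ for total variation, so that $\TV(\rho,\rho')=1-\int\min(\rho,\rho')$ for densities. If $\rho$ and $\rho'$ are supported in a common ball of radius $C$, a maximal coupling gives
\begin{equation}\label{eq:tv-w2}
\WW(\rho,\rho')\le 2C\sqrt{\TV(\rho,\rho')}.
\end{equation}
For a distribution $\rho$ on $\RR^d$ and $\sigma\in(0,1)$, let $\rho_\sigma$ be the density of $\sqrt{1-\sigma^2}\,X+\sigma G$, with $X\sim\rho$ and $G\sim\normal(0,I_d)$ independent.

\paragraph{Formal setting.}
We work in the model of \cite{MRR26a}. Running time counts oracle queries, elementary operations on real numbers, and draws of uniform or Gaussian variables. The base distribution $p$ need not have a density. The following assumption is in force throughout.

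\begin{assumption}[Bounded support and exact scores]\label{ass:main}
We are given $C\ge1$ with $\norm{x}\le C$ on $\supp(p)$, and an oracle that returns $s_\sigma(y):=\nabla\log p_\sigma(y)$ for any $\sigma\in(0,1)$ and $y\in\RR^d$.
\end{assumption}

We use the standard guarantee for diffusion sampling in the following form.

\begin{theorem}[{\cite[Corollary~5]{CCL23}}]\label{thm:base}
Let $\rho$ be supported in $\{x\in\RR^d:\norm{x}\le C\}$ and let $\epsilon\in(0,1)$. Given $C$, $\epsilon$ and an oracle for $(\nabla\log\rho_\sigma)_{\sigma\in(0,1)}$, one can draw a sample whose law is within $\epsilon$ of $\rho$ in $\WW$, in time $\poly(d,C,\epsilon^{-1})$.
\end{theorem}

\section{Steering with linear rewards is a shift of the log-normalizer}\label{sec:linear}

This section derives both of our uses of the oracle from one identity.

\begin{definition}
For $v\in\RR^d$ and $\tau\ge0$, the \emph{damped log-normalizer} and the \emph{linear tilt} are
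\[
\Lambda_\tau(v):=\log\EE_{x\sim p}\,e^{\ip{v}{x}-\tau\norm{x}^2/2},
\qquad
p^v(\dd x):=e^{\ip{v}{x}-\Lambda_0(v)}\,p(\dd x).
\]
\end{definition}

Since $p$ has bounded support, $\Lambda_\tau$ is smooth and we may differentiate under the expectation.

\begin{theorem}\label{thm:linear}
Let $v\in\RR^d$.
\begin{enumerate}
\item[(a)] For any $\tau>0$, one score query and $O(d)$ operations give $\nabla\Lambda_\tau(v)$ exactly.
\item[(b)] For any $\epsilon\in(0,1)$, there is an algorithm $\linalg(v,\epsilon)$ that runs in time $\poly(d,C,\epsilon^{-1})$ and whose output law is within $\epsilon$ of $p^v$ in $\WW$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:tweedie}
Let $\sigma\in(0,1)$, $a:=\sqrt{1-\sigma^2}$ and $\tau:=a^2/\sigma^2$. For all $v,y\in\RR^d$,
\[
\sigma^2\,\nabla\log (p^v)_\sigma(y)=a\,\nabla\Lambda_\tau(v+ay/\sigma^2)-y.
\]
\end{lemma}

\begin{proof}
As a function of $y$,
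\[
(p^v)_\sigma(y)\propto\EE_{x\sim p}\,e^{\ip{v}{x}-\norm{y-ax}^2/(2\sigma^2)}
=e^{\Lambda_\tau(v+ay/\sigma^2)-\norm{y}^2/(2\sigma^2)}.
\]
Take the gradient of the logarithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
For (a), take $\sigma=(1+\tau)^{-1/2}$. Lemma~\ref{lem:tweedie} with zero tilt, at the point $y=\sigma^2v/a$, reads $\nabla\Lambda_\tau(v)=(y+\sigma^2s_\sigma(y))/a$. For (b), the lemma and (a) give every score of $p^v$ at the cost of one query. Since $p^v$ has the same support as $p$, Theorem~\ref{thm:base} applies.
\end{proof}

\section{Steering with low-rank positive semi-definite rewards takes one linear tilt}\label{sec:psd}

Fix $L\in\RR^{r\times d}$ with $r\ge1$, and let $\pstar$ be as in \eqref{eq:target}. Our sampler is $\mainalg$ (Algorithm~\ref{alg:main}), and its guarantee is as follows.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, let $D\ge1$ satisfy $\norm{Lx}\le D$ on $\supp(p)$, and let $\epsilon\in(0,1/2)$. The law $\mu$ of the output of $\mainalg$ satisfies $\WW(\mu,\pstar)\le\epsilon$. The worst-case running time is at most
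\[
\bigl(e(1+D^2/r)\bigr)^{r/2}\cdot\poly(d,r,C,D,\epsilon^{-1})\;\le\;\poly(d,C,D^r,r^r,\epsilon^{-1}).
\]
\end{theorem}

We obtain the index of the mixture by observing $Lx$ in Gaussian noise.

\begin{definition}\label{def:lift}
Let $q$ be the density of $LX+G$, where $X\sim\pstar$ and $G\sim\normal(0,I_r)$ are independent. Set $\kappa:=1+D^2/r$ and $M:=(e\kappa)^{r/2}$. Let $\varphi$ and $g$ be the densities of $\normal(0,I_r)$ and $\normal(0,\kappa I_r)$.
\end{definition}

Part (a) of the next lemma is the Hubbard--Stratonovich decomposition. Part (b) is what lets us do without a grid.

\begin{lemma}\label{lem:lift}
Let $c:=1/\EE_{x\sim p}\,e^{\norm{Lx}^2/2}$. Then:
\begin{enumerate}
\item[(a)] $q(z)=c\,\varphi(z)\,e^{\Lambda_0(L^\top z)}$ and $\pstar=\int p^{L^\top z}\,q(z)\,\dd z$;
\item[(b)] $q\le Mg$ pointwise, and $\EE_{z\sim q}\norm{z}\le D+\sqrt r$.
\end{enumerate}
\end{lemma}

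\begin{proof}
The joint law of $(X,LX+G)$ is
\[
\varphi(z-Lx)\,\pstar(\dd x)\,\dd z
=c\,\varphi(z)\,e^{\ip{z}{Lx}}\,p(\dd x)\,\dd z
=c\,\varphi(z)\,e^{\Lambda_0(L^\top z)}\,p^{L^\top z}(\dd x)\,\dd z,
\]
and its two marginals give (a). If $\norm{u}\le D$, then $\norm{z}^2\le(\norm{z-u}+D)^2\le\kappa\,(\norm{z-u}^2+r)$ by Cauchy--Schwarz. Hence
\[
\varphi(z-u)/g(z)=\kappa^{r/2}\,e^{\norm{z}^2/(2\kappa)-\norm{z-u}^2/2}\le M .
\]
Averaging over $u=LX$ gives $q\le Mg$. Finally, $\EE\norm{LX+G}\le D+\EE\norm{G}\le D+\sqrt r$.
\end{proof}

To weight a candidate $z\sim g$ we need $\Lambda_0(L^\top z)$. In its place the algorithm uses
\begin{equation}\label{eq:sum}
S(z):=\frac1n\sum_{k=0}^{n-1}\Bigl\langle L^\top z,\ \nabla\Lambda_\tau\bigl(\tfrac kn L^\top z\bigr)\Bigr\rangle-\frac{\tau C^2}{2},
\end{equation}
which costs $n$ score queries by Theorem~\ref{thm:linear}(a). The constant $\tau C^2/2$ cancels when the weights are normalized. It is there to make $S$ an underestimate.

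\begin{algorithm}[ht]
\caption{$\mainalg$: Steering by a resampled linear tilt}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input:} Score oracle, matrix $L\in\RR^{r\times d}$, bounds $C,D\ge1$, accuracy $\epsilon$.
\State Set $\delta:=\epsilon^2/(48C^2)$, $\tau:=\delta/C^2$, $n:=\lceil 2D(D+\sqrt r)/\delta\rceil$ and $N:=\lceil M/\delta\rceil$.
\State Draw $z_1,\dots,z_N$ independently from $g$. \Comment{Definition~\ref{def:lift}}
\State Choose $\tilde z:=z_i$ with probability proportional to $\varphi(z_i)\,e^{S(z_i)}/g(z_i)$. \Comment{Equation~\eqref{eq:sum}}
\State \textbf{return} $\linalg(L^\top\tilde z,\epsilon/2)$. \Comment{Theorem~\ref{thm:linear}(b)}
\end{algorithmic}
\end{algorithm}

Section~\ref{sec:riemann} bounds the error of $S$. Section~\ref{sec:resample} treats the resampling step and proves the theorem.

\subsection{Analysis of the Riemann sum}\label{sec:riemann}

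\begin{lemma}\label{lem:riemann}
For every $z\in\RR^r$, we have $\;0\le\Lambda_0(L^\top z)-S(z)\le\tau C^2+2D\norm{z}/n$.
\end{lemma}

\begin{proof}
Let $f(t):=\Lambda_\tau(tL^\top z)$. Then $f'(t)$ and $f''(t)$ are the mean and variance of $\ip{z}{Lx}$ under a reweighting of $p$. So $f'$ is nondecreasing and $|f'|\le D\norm{z}$. The integral of $f'$ over $[0,1]$ lies between its left and right Riemann sums, which gives
\[
0\le f(1)-f(0)-\frac1n\sum_{k=0}^{n-1}f'(k/n)\le\frac{f'(1)-f'(0)}{n}\le\frac{2D\norm{z}}{n}.
\]
Also $0\le\Lambda_0-\Lambda_\tau\le\tau C^2/2$ everywhere and $\Lambda_0(0)=0$, so
\[
0\le\Lambda_0(L^\top z)-\bigl(f(1)-f(0)\bigr)+\tau C^2/2\le\tau C^2 .
\]
Add the two displays.
\end{proof}

\subsection{Analysis of \texorpdfstring{$\mainalg$}{ResampleTilt}}\label{sec:resample}

Underestimating the importance weights costs no more than the mass that is lost.

\begin{lemma}\label{lem:sir}
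Let $q$ and $g$ be positive probability densities, and let $w>0$ be a measurable function with $wg\le q\le Mg$. Draw $z_1,\dots,z_N$ independently from $g$, and choose $z_i$ with probability proportional to $w(z_i)$. The density $\nu$ of the chosen point satisfies
\[
\TV(\nu,q)\le\frac MN+1-\int wg .
\]
\end{lemma}

\begin{proof}
The hypothesis gives $w\le M$ and $\EE\,w(z_j)=\int wg\le1$. By symmetry among the $N$ draws and Jensen's inequality for $t\mapsto1/t$,
\[
\nu(z)=N g(z)\,\EE\biggl[\frac{w(z)}{w(z)+\sum_{j=2}^N w(z_j)}\biggr]\ge\frac{N}{M+N}\,w(z)g(z).
\]
The right side is also at most $q(z)$. Therefore
\[
\TV(\nu,q)=1-\int\min(\nu,q)\le1-\frac{N}{M+N}\int wg\le\frac MN+1-\int wg.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The weights in Algorithm~\ref{alg:main} are proportional to $w:=c\,\varphi\,e^{S}/g$. By Lemma~\ref{lem:lift}(a), $w(z)g(z)=q(z)\,e^{S(z)-\Lambda_0(L^\top z)}$. Lemma~\ref{lem:riemann} and $e^{-t}\ge1-t$ then give
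\[
\bigl(1-\tau C^2-2D\norm{z}/n\bigr)\,q(z)\le w(z)g(z)\le q(z).
\]
By Lemmas~\ref{lem:lift}(b) and~\ref{lem:sir}, the density $\nu$ of $\tilde z$ satisfies
\[
\TV(\nu,q)\le\frac MN+\tau C^2+\frac{2D(D+\sqrt r)}{n}\le3\delta .
\]
Let $\bar\mu:=\int p^{L^\top z}\,\nu(z)\,\dd z$. Lemma~\ref{lem:lift}(a) gives $\TV(\bar\mu,\pstar)\le\TV(\nu,q)$, so $\WW(\bar\mu,\pstar)\le2C\sqrt{3\delta}=\epsilon/2$ by \eqref{eq:tv-w2}. Coupling conditionally on $\tilde z$ and using Theorem~\ref{thm:linear}(b), we get $\WW(\mu,\bar\mu)\le\epsilon/2$. Hence $\WW(\mu,\pstar)\le\epsilon$.

Besides its one call to $\linalg$, the algorithm makes $Nn=O\bigl(MD(D+\sqrt r)C^4\epsilon^{-4}\bigr)$ score queries and $O(Nd(n+r))$ other operations. This gives the first time bound. The second follows from $M\le(3D)^r\le3r^rD^r$.
\end{proof}

\section{Conclusion}

A low-rank positive semi-definite tilt can be sampled by weighting Gaussian candidates with Riemann sums of the score, choosing one, and applying the corresponding linear tilt. The exponential dependence on the rank enters only through the number of candidates. Lemma~\ref{lem:riemann} does not involve the reward: with $L=I_d$ and $D=C$ it approximates the normalizer of any linear tilt, so it can also replace the Monte Carlo estimator in \cite{MRR26b}.

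Like both earlier proofs, ours assumes exact scores, including at points that the untilted sampler would rarely visit. It does not address the question, raised in \cite{MRR26a}, of scores that are accurate only on average.

\appendix

\section{Omitted details from Section~\ref{sec:prelim}}\label{app:base}

This appendix reproves the known Theorem~\ref{thm:base} and can be skipped by a reader who accepts the citation. The sampler is discretized stochastic localization (see \cite{Mon23}), and the discrete-time comparison follows Reeves and Pfister \cite{RP25}.

\begin{proof}[Proof of Theorem~\ref{thm:base}]
For $t>0$, let $m_t(y)$ be the mean of the distribution proportional to $e^{\ip{y}{x}-t\norm{x}^2/2}\rho(\dd x)$. This is $\nabla\Lambda_t(y)$ with $\rho$ in place of $p$. It costs one query by Theorem~\ref{thm:linear}(a), whose proof used only Lemma~\ref{lem:tweedie}. Put $m_0:=0$, and set
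\[
T:=4d/\epsilon^2,\qquad K:=\lceil(48TC^4/\epsilon^2)^2\rceil,\qquad h:=T/K .
\]
With independent $X\sim\rho$ and $G_k\sim\normal(0,I_d)$, define two processes started at $0$:
\[
\widehat Y_{k+1}=\widehat Y_k+h\,m_{kh}(\widehat Y_k)+\sqrt h\,G_k,
\qquad
Y_{k+1}=Y_k+hX+\sqrt h\,G_k .
\]
The algorithm outputs $\Pi(\widehat Y_K/T)$, where $\Pi$ projects onto the ball of radius $C$ about the origin. Since $Y_K/T-X\sim\normal(0,I_d/T)$ and $\Pi$ is a contraction that fixes $X$, the law of $\Pi(Y_K/T)$ is within $\sqrt{d/T}=\epsilon/2$ of $\rho$ in $\WW$. By \eqref{eq:tv-w2}, it remains to show that the laws of $Y_K$ and $\widehat Y_K$ are within $\epsilon^2/(16C^2)$ in total variation.

Condition on $Y_0,\dots,Y_k$. Let $\xi:=X-m_{kh}(Y_k)$, and let $\xi'$ be a conditionally independent copy. After a common shift and rescaling, the next step of $Y$ has law $P:=\mathrm{Law}(\sqrt h\,\xi+G_k)$, while the next step of $\widehat Y$ from the same history has law $Q:=\normal(0,I_d)$. We have $\frac{\dd P}{\dd Q}(y)=\EE\,e^{\sqrt h\ip{\xi}{y}-h\norm{\xi}^2/2}$, so Jensen's inequality and a Gaussian integral give
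\[
D_{\mathsf{KL}}(P\,\|\,Q)\le\log\EE_Q\bigl[(\dd P/\dd Q)^2\bigr]=\log\EE\,e^{h\ip{\xi}{\xi'}} .
\]
For $k=0$ this is at most $hC^2$. For $k\ge1$, Bayes' rule shows that $m_{kh}(Y_k)$ is the conditional mean of $X$. Then $\ip{\xi}{\xi'}$ has mean zero and absolute value at most $4C^2$, so Hoeffding's lemma gives the bound $8h^2C^4$. By the chain rule, the KL divergence between the two path laws is at most $hC^2+8Kh^2C^4\le9T^2C^4/K$. By Pinsker's inequality, their total variation distance is at most $3TC^2/\sqrt K\le\epsilon^2/(16C^2)$.
\end{proof}

\end{document}
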